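# A Tight Query–Time Tradeoff for Stealing Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Moitra showed that every low-rank language model can be stolen with polynomially many conditional queries. We ask how small the polynomial can be. For a Hidden Markov Model (HMM) with a fixed number of states and time-varying transitions, about $T/\eta^2$ queries contain enough information to copy sequences of length $T$ to total variation distance $\eta$. We show that a polynomial-time learner needs $T^{2-o(1)}/\eta^2$ queries, assuming that sparse parities with noise are hard. This holds already for four states, and whatever form the stolen copy takes. We also give a polynomial-time algorithm that uses $\widetilde O(T^2/\eta^2)$ queries for any fixed number of states.

Both bounds extend to the whole range of running times. Under a nearly exponential form of the assumption, the optimal number of queries in time $2^{T^a}$ is $T^{2-a\pm o(1)}/\eta^2$. For arbitrary distributions of fixed rank, we place the polynomial-time exponent between $2$ and $3$. The lower bound extracts a secret from a copy whose error is far larger than the signal carrying that secret. The algorithm rests on a rule for aggregating hypotheses when the target is a signed combination of distributions that we can sample.

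## 1 Introduction

An attacker who wants to copy a language model through its interface spends two resources: queries and computation. The owner of the model cannot see the computation, but can count the queries and charge for them. So once we know that a class of models can be stolen, we would like to know how many queries the theft takes.

Kakade, Krishnamurthy, Mahajan and Zhang [KKMZ23] introduced a clean setting for such questions. The learner submits a prompt and receives a random continuation. Liu and Moitra [LM24] proved that, with this access, every low-rank distribution, and hence every HMM, can be learned in polynomial time. Their bound on the number of queries is a large, unspecified polynomial.

> **Question 1.** How few queries can an efficient learner get away with?

A natural guess comes from counting parameters. A model of constant rank on sequences of length $T$ has $O(T)$ parameters, which suggests that about $T/\eta^2$ queries should give accuracy $\eta$. Ordinary samples attain this rate in exponential time. They are not expected to attain it efficiently, because HMMs can encode noisy parities [MR05]. But conditional queries defeat noisy parities [KKMZ23], so one might hope that they remove the computational obstacle altogether.

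> **Question 2.** With conditional queries, can an efficient learner attain the statistically optimal rate?

We show that it cannot, and we determine how many queries each additional amount of computation saves.

### 1.1 Main Results

A language model is a distribution $P$ on $\mathcal O^T$ for a finite alphabet $\mathcal O$. For a history $h$ of positive probability, $P_h$ is the conditional distribution of the remaining symbols. The model has *rank at most $S$* if, for every $t$, the vectors $P_h$ with $|h|=t$ span a space of dimension at most $S$. Our HMMs may have different transitions at different times (Definition 2.1). An HMM with $S$ states has rank at most $S$.

**Definition 1.1 (Stealing).** A *conditional query* with prompt $h$ returns a sample from $P_h$, or an error if $h$ has probability zero. A learner *$\eta$-steals* $P$ if, with probability at least $2/3$, it outputs a randomized circuit that samples from a distribution $Q$ with $d_{\rm TV}(P,Q)\le\eta$.

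We say that a learner has *time exponent $0$* if it runs in time $\mathrm{poly}(T)$, and *time exponent $a>0$* if it runs in time $2^{T^a}$. Our lower bound assumes the hardness of sparse learning parity with noise (LPN), stated as Assumption 2.2.

**Theorem 1.2.** *Fix $0\le a<1$ and $\epsilon,c>0$, and let $T^{-c}\le\eta\le 1/100$. Suppose that sparse LPN is hard, in the weak sense if $a=0$ and in the strong sense otherwise. Then no learner with time exponent $a$ can $\eta$-steal every binary HMM with four states using*
$$T^{2-a-\epsilon}/\eta^2$$
*conditional queries. This remains true if the learner also gets $T^c$ samples from $P$ for free.*

*Under the corresponding assumption on ordinary (dense) LPN, the same holds for two states, for learners that output a circuit evaluating the probabilities of $Q$.*

The bound is attained for every fixed number of states. In the next two theorems, hidden constants and the degrees of polynomials may depend on $S$ and $|\mathcal O|$.

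**Theorem 1.3.** *Fix $S$ and $\mathcal O$. For every $0<\eta\le 1/2$ and every integer $1\le L\le T$, there is a learner that $\eta$-steals every HMM with $S$ states using*
$$O\!\left(\frac{T^2}{L\eta^2}\log^{2S+4}(T/\eta)\right)\ \text{queries and time}\ \exp\!\big(O(L\log^{S+2}(T/\eta))\big).$$
*For $L=1$, it runs in time $\mathrm{poly}(T/\eta)$.*

Take $L=1$ if $a=0$, and $L=T^a/\mathrm{polylog}(T)$ otherwise. Together, the theorems show that for all fixed $S\ge4$ and $|\mathcal O|\ge2$, the optimal exponent of $T$ in the number of queries is exactly $2-a$.

Theorem 1.2 also applies to the larger class of low-rank distributions. For that class our upper bound is weaker.

**Theorem 1.4.** *Fix $S$ and $\mathcal O$, and let $0<\eta\le1/2$. Every distribution of rank at most $S$ can be $\eta$-stolen with $O(T^3\eta^{-4}\log^3(T/\eta))$ queries in time $\mathrm{poly}(T/\eta)$.*

### 1.2 Discussion

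For HMMs, our results can be summarized as
$$(\text{number of queries})\times\log(\text{running time})\ \approx\ T^2/\eta^2 .$$
The curve ends at exponential time and about $T/\eta^2$ queries. That many are needed even for product distributions, where a conditional query is no better than a sample. One way to read the formula is that each response contains up to $T$ tokens, but a learner with time $2^L$ gets only about $L$ tokens' worth of use from it.

In particular, no refinement of [LM24] can bring the dependence on $T$ below quadratic. This holds however the refinement depends on the rank, and even if the copy solves optimization problems while it samples.

We leave two gaps. We do not know whether the exponent for general low-rank distributions is $2$. Also, unlike the algorithm of [LM24], ours is polynomial only when $S$ and $|\mathcal O|$ are fixed.

### 1.3 Related Work

The closest works are [KKMZ23], which learns low-rank distributions under a fidelity condition, and [LM24], which removes the condition. Golowich, Liu and Shetty [GLS25] learn models of low *logit* rank from logit queries. We know of no earlier lower bound for conditional queries at constant rank beyond the statistical one, and no earlier algorithm with a nearly quadratic bound.

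Gaps between the sample complexity of efficient and inefficient learners appear in [DGR99, DLS13]. Rohatgi et al. [RBH+25] prove computational–statistical tradeoffs for autoregressive learning under misspecification. Our setting has no misspecification, and the learner chooses its prompts.

Several of our ingredients are borrowed.

- Noisy parities were used as hard distributions in [KMR+94], which also distinguishes samplers from evaluators, and as HMMs in [MR05]. Daniely and Vardi [DV21] encode sparse constraints in automata. Our test function is modeled on Stein's identity [Ste72].
- We use barycentric spanners [AK08] of sampled histories, as [LM24] does. Maintaining lists backwards in time resembles point-based value iteration [PGT03].
- Lemma 4.3 extends the progressive mixture rule [YB99, Cat04] to signed combinations. It uses the familiar device of comparing a density with a midpoint [vdG93].

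## 2 Basic Setup

**Definition 2.1 (Hidden Markov Model).** An HMM with $S$ states consists of an initial distribution on $[S]$ and nonnegative $S\times S$ matrices $A_{t,o}$, for $t\in[T]$ and $o\in\mathcal O$, with $\sum_{o,s'}A_{t,o}(s,s')=1$ for all $t,s$. From state $s$ at step $t$, it emits $o$ and moves to $s'$ with probability $A_{t,o}(s,s')$.

This includes the time-homogeneous HMMs of [LM24]. The *belief* $b(h)$ is the posterior distribution of the state after $h$. If $F_{t,s}$ is the distribution of the future from state $s$ after $t$ steps, then
$$P_h=\sum_s b(h)_s\,F_{|h|,s}. \tag{1}$$

An LPN sample with secret $z\in\mathbb F_2^N$ is a pair $(x,\langle z,x\rangle+e)$, where the bit $e$ equals $1$ with probability $1/4$. In *$d$-sparse* LPN, $x$ is a uniform vector of weight $d$. In *dense* LPN, $x$ is uniform in $\mathbb F_2^N$. A circuit *breaks* LPN if, for uniform $z$, it distinguishes independent LPN samples from samples with uniform labels, with advantage at least $1/3$.

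**Assumption 2.2 (Sparse LPN).**

- *Weak form.* For every $c$ there is a $d$ such that no family of polynomial-size circuits breaks $d$-sparse LPN with $N^c$ samples for infinitely many $N$.
- *Strong form.* For every $c$ and every $\beta<1$, there is a $d$ such that the same holds for circuits of size $2^{N^\beta}$.

The dense assumptions are the same, without $d$. Assumptions of this kind go back to [Ale03, ABW10]. For large $d$, the known spectral algorithms for random $d$-XOR with $N^c$ constraints take time $\exp(\widetilde O(N^{1-2(c-1)/(d-2)}))$ [RRS17], and sum-of-squares lower bounds match this exponent [KMOW17]. For dense LPN, the algorithm of [BKW03] takes time $2^{O(N/\log N)}$.

**Notation.** Inequalities between vectors, including distributions, are entrywise. We write $hw$ for concatenation. KL divergence uses natural logarithms.

## 3 Technical Overview

This section is informal, and the proofs do not rely on it.

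### 3.1 The Lower Bound

Split the sequence into $k\approx T/N$ independent blocks. Each block is a noisy parity on $N$ bits with its own secret and a very small bias $\gamma\approx\eta/\sqrt k$. No single block matters, but together they move the distribution by more than $\eta$.

A prompt ends inside at most one block. For all later blocks, the response is just an LPN sample. So the learner must attack the blocks one at a time. Each query aimed at a block reveals about $\gamma^2$ bits of its secret, and a learner that cannot search over secrets needs nearly $N$ bits. This suggests a total of $kN/\gamma^2\approx T^2/(N\eta^2)$ queries.

**Challenges.** The reduction must turn the stolen copy into an attack on LPN. Since $\eta\gg\gamma$, a legal copy can have zero bias in every block's marginal. We recover the signal by reweighting each block with a function of the other blocks, whose secrets the reduction knows.

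A second difficulty is that a sampler picks its own inputs, so it need not help us predict a label on an input that we care about. Sparse parities solve this. Their domain is far larger than the number of samples the learner sees, yet small enough for the reduction to tabulate the sampler on it.

### 3.2 The Algorithm

Consider $L=1$. We can afford about $n=T/\eta^2$ queries per position. This gives error $1/\sqrt n$ per position in total variation, and the triangle inequality then loses too much. We need each position to add about $1/n$ in KL divergence, without multiplying the earlier error by any constant.

**Lists.** We work from right to left and keep a list of distributions on futures that contains a good approximation to $P_h$ for a typical history $h$. Prepending one symbol in all possible ways gives a larger class of candidates. Given $n$ samples from $P_h$, the progressive mixture rule would match the best candidate up to an additive $\widetilde O(1/n)$. But there are too many histories to sample them all.

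**Signed combinations.** We therefore sample a few *anchor* histories and write $P_h$ as a signed combination of their distributions. We show that aggregation still works at the rate $1/n$, provided every anchor distribution is at most a constant times $P_h$. In an HMM this can be arranged, because beliefs fall into polylogarithmically many cells within which they agree up to a factor of two. We do not know the coefficients of the combination, so we put one hypothesis on the list for each point of a grid. The size of the new list does not depend on the size of the old one.

### 3.3 Organization

Section 4 collects the tools for the algorithm. Section 5 proves Theorem 1.2 and can be read independently. Section 6 proves Theorems 1.3 and 1.4.

## 4 Basic Results

### 4.1 Rounding and Spanners

**Fact 4.1.** *Let $M$ and $1/\delta$ be positive integers.*

1. *For every probability vector $p$ with $r\le M$ entries, there is a probability vector $\hat p\ge(1-r/M)p$ whose entries are positive multiples of $1/M$.*
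2. *Every vector in $[-1,1]^r$ with sum $1$ is within $\delta$, in each entry, of such a vector whose entries are multiples of $\delta$.*

*Proof.* For the first part, the integers $\lfloor(M-r)p_i\rfloor+1$ sum to at most $M$. Add the deficit to one of them and divide by $M$. For the second part, round every entry down, and then round inexact entries up instead until the sum is $1$. ∎

Let $Y$ be a finite set of nonzero vectors spanning a space of dimension $r$. Let $\mathrm{sp}(Y)$ be the $r$-element subset of $Y$ whose parallelepiped has the largest volume, with ties broken by a fixed ordering of sets. By Cramer's rule, every vector in $Y$ is a combination of $\mathrm{sp}(Y)$ with coefficients in $[-1,1]$. Also, $\mathrm{sp}(Y')=\mathrm{sp}(Y)$ whenever $\mathrm{sp}(Y)\subseteq Y'\subseteq Y$.

**Claim 4.2.** *Partition a space of dimension at most $S$ into $K$ cells. Let $y_0,\dots,y_m$ be independent samples from a finitely supported distribution on its nonzero vectors. Let $Y$ consist of those $y_1,\dots,y_m$ that lie in the cell of $y_0$. With probability at least $1-KS/(m+1)$, the vector $y_0$ is a combination of $\mathrm{sp}(Y)$ with coefficients in $[-1,1]$.*

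*Proof.* In each cell, take the spanner of all the samples in that cell, including $y_0$. Mark one index for each of its vectors, choosing at random among duplicates. At most $KS$ indices are marked, so by symmetry index $0$ is marked with probability at most $KS/(m+1)$. If it is unmarked, removing it does not change the spanner of its cell. ∎

### 4.2 Aggregation for Signed Combinations

Let $\mathcal C$ be a finite family of distributions of full support on a finite set.

> **Algorithm 1: Aggregate**
>
> **Input:** $\mathcal C$; $m$ independent samples from each of $P_1,\dots,P_r$; coefficients $\alpha\in\mathbb R^r$ with sum $1$; a parameter $\kappa\ge1$.
>
> Set $A=\|\alpha\|_1$, $\theta=1/(12A\kappa)$, and $W_C=1$ for all $C\in\mathcal C$. For $\tau=1,\dots,m$:
>
> 1. Let $Q_\tau=\sum_C W_C\,C\big/\sum_C W_C$ and $u_{C,\tau}=\frac12(1+C/Q_\tau)$.
> 2. Pick $k$ with probability $|\alpha_k|/A$. Let $\sigma$ be the sign of $\alpha_k$, and let $f$ be the $\tau$-th sample from $P_k$.
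> 3. Multiply each $W_C$ by $u_{C,\tau}(f)^{\sigma\theta}$.
>
> **Output:** $Q=\frac1m\sum_\tau Q_\tau$.

**Lemma 4.3.** *Let $P'=\sum_k\alpha_kP_k$. Suppose that $P_k\le\kappa P'$ for all $k$, and that $P'\ge(1-\lambda)P$ for a distribution $P$ and some $0\le\lambda\le1/2$. Then*
$$\mathbb E\,\mathrm{KL}(P\|Q)\le\min_{C\in\mathcal C}\mathrm{KL}(P\|C)+\frac{48A^2\kappa\ln|\mathcal C|}{m}+3\lambda .$$

*Proof.* We first show that for all $u\ge1/2$,
$$(u^\theta-1)+A\kappa\,(u^\theta+u^{-\theta}-2)\le\theta(u-1). \tag{2}$$
Put $y=\ln u$ and $\psi(y)=e^y-1-y$. The power series gives $\psi(\pm\theta y)\le\theta^2\psi(|y|)$. For $-\ln2\le y\le0$, Taylor's theorem gives $\psi(|y|)\le y^2\le4\psi(y)$. Hence $\psi(\pm\theta y)\le4\theta^2\psi(y)$ for all $y\ge-\ln 2$. Since $A\kappa\ge1$, the left side of (2) is
$$\theta y+\psi(\theta y)+A\kappa\big(\psi(\theta y)+\psi(-\theta y)\big)\le\theta y+12A\kappa\theta^2\psi(y)=\theta(u-1).$$

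Now condition on the rounds before $\tau$, and write $u=u_{C,\tau}$. Let $\nu_\pm(f)$ be the probability of drawing the sign $\pm1$ and the sample $f$. Then $\nu_+-\nu_-=P'/A$ and $\nu_-\le\kappa P'$. By (2),
$$\mathbb E[u^{\sigma\theta}]-1=\sum_f\Big(\frac{P'}{A}(u^\theta-1)+\nu_-(u^\theta+u^{-\theta}-2)\Big)\le\frac\theta A\,\mathbb E_{P'}[u-1].$$
The definition of $Q_\tau$ gives $\sum_CW_C(u_{C,\tau}-1)=0$ at every point. So $\sum_CW_C$ is a supermartingale. By Jensen's inequality, each final weight satisfies $\mathbb E\ln W_C\le\ln|\mathcal C|$. In round $\tau$, the conditional expected increase of $\ln W_C$ is $(\theta/A)\,\mathbb E_{P'}\ln u_{C,\tau}$. Therefore
$$\frac1m\sum_\tau\mathbb E\,\mathbb E_{P'}\ln u_{C,\tau}\le\frac{12A^2\kappa\ln|\mathcal C|}{m}.$$
The measure $P'-(1-\lambda)P$ is nonnegative and has mass $\lambda$. Moreover, $\ln u_{C,\tau}$ is at least $-\ln2$ and at least $\frac12\ln(C/Q_\tau)$. Thus
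$$\mathbb E_{P'}\ln u_{C,\tau}\ge\frac{1-\lambda}{2}\big(\mathrm{KL}(P\|Q_\tau)-\mathrm{KL}(P\|C)\big)-\lambda\ln2 .$$
Combining the last two displays with the convexity of KL divergence proves the lemma. ∎

**Remark.** If each update is computed only up to a factor $e^{\pm\zeta}$, the proof goes through with $\ln|\mathcal C|+2m\zeta$ in place of $\ln|\mathcal C|$. We therefore ignore numerical precision.

## 5 Lower Bound

### 5.1 The Hard Instances

Fix $N$ and $\eta\le1/100$, and suppose that $k=\lfloor T/(N+1)\rfloor\ge4$. Set
$$\gamma=100\eta/\sqrt k,$$
so that $k\gamma^2\le1$ and $\gamma\le1/2$. We treat two cases together.

- In the *sparse case*, $d$ divides $N$, and we split the $N$ coordinates into $d$ consecutive segments of equal length. The set $X$ consists of the vectors with exactly one $1$ in each segment. The learner outputs a sampler.
- In the *dense case*, $X=\mathbb F_2^N$ and the learner outputs an evaluator.

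Given secrets $z_1,\dots,z_k\in\mathbb F_2^N$, the distribution $P$ emits $k$ independent blocks $(x_j,y_j)$, followed by zeros. The vector $x_j$ is uniform in $X$, and the label $y_j$ equals $\langle z_j,x_j\rangle$ with probability $(1+\gamma)/2$.

In the dense case, $P$ is an HMM whose state is the running parity. In the sparse case, the state also records whether the current segment has had its $1$. If it has not, the model emits $1$ with probability one over the number of positions left in the segment. This uses four states.

### 5.2 From a Copy to a Predictor

Let $U=(U_1,\dots,U_k)$ be subsets of $X$. For any binary string of length $T$, read off its blocks $(x_j,y_j)$ and define
$$v_j=(-1)^{y_j+\langle z_j,x_j\rangle}\,\mathbf 1[x_j\in U_j],\qquad V_j=\frac1{\sqrt k}\sum_{i\ne j}v_i,\qquad F_U=\frac1{\sqrt k}\sum_jv_j\,\phi(V_j),$$
where $\phi(u)=1/(1+u^2)$. Note that $V_j$ can be computed without knowing $z_j$. Although $F_U$ is a sum of $k$ terms of size up to $1/\sqrt k$, it is bounded by a constant.

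**Claim 5.1.** *We always have $|F_U|\le3/2$. If $|U_j|\ge|X|/2$ for at least $k/2$ indices $j$, then $\mathbb E_PF_U\ge8\eta$.*

*Proof.* Let $V=k^{-1/2}\sum_jv_j$. Since $\phi$ is $1$-Lipschitz and $|V-V_j|\le k^{-1/2}$, we have $|F_U-V\phi(V)|\le1$. Also $|V\phi(V)|\le1/2$, which proves the first statement.

Under $P$, the $v_j$ are independent with means $\gamma|U_j|/|X|\in[0,\gamma]$. Hence $\mathbb EV_j^2\le1+k\gamma^2\le2$, and Jensen's inequality gives $\mathbb E\phi(V_j)\ge1/3$. The means sum to at least $k\gamma/4$, and $v_j$ is independent of $V_j$. So $\mathbb E_PF_U\ge\gamma\sqrt k/12\ge8\eta$. ∎

A *predictor* is a possibly randomized function $g:X\to[-1,1]$. Its correlation with a secret $z$ is $\mathrm{cor}(g,z)=\mathbb E[g(x)(-1)^{\langle z,x\rangle}]$, for uniform $x\in X$. Put $\rho=\eta^2/\sqrt k$.

**Lemma 5.2.** *There is a randomized procedure that takes a circuit for $Q$, a set $B\subseteq[k]$, an index $j\in B$ and all secrets except $z_j$, and outputs a predictor $g_j$ with the following guarantee. Suppose that $d_{\rm TV}(P,Q)\le\eta$ and $|B|\ge k/2$, and run the procedure for all $j\in B$ with the same coins. Then with probability at least $3/4$, some $j\in B$ has $\mathrm{cor}(g_j,z_j)\ge\rho$.*

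*The procedure and the predictor run in time polynomial in the size of the circuit, $T$, $1/\eta$ and, in the sparse case only, $|X|$.*

*Proof.* In both cases we set $U_i=\emptyset$ for $i\notin B$.

**Sparse case.** Let $\widehat Q$ be the empirical distribution of $\lceil10k|X|/\eta^2\rceil$ samples from $Q$. There are $2^{k|X|}$ choices of $U$. By Hoeffding's inequality, with probability at least $1-2^{k|X|}e^{-2k|X|}\ge3/4$, all of them satisfy
$$\mathbb E_{\widehat Q}F_U\ge\mathbb E_QF_U-\eta\ge\mathbb E_PF_U-4\eta .$$
Assume that this holds. For $i\in B$, let
$$U_i=\{x\in X:\widehat Q(x_i=x)\le2/|X|\}.$$
Then $|U_i|\ge|X|/2$, so Claim 5.1 gives $\mathbb E_{\widehat Q}F_U\ge4\eta$. Define
$$g_j(x)=\frac{|X|}{2}\,\mathbf 1[x\in U_j]\;\mathbb E_{\widehat Q}\big[\mathbf 1[x_j=x]\,(-1)^{y_j}\phi(V_j)\big].$$
This lies in $[-1,1]$ and does not use $z_j$. Its correlation with $z_j$ is $\frac12\mathbb E_{\widehat Q}[v_j\phi(V_j)]$. The correlations therefore sum to at least $2\eta\sqrt k$ over $j\in B$, and one of them is at least $2\eta/\sqrt k\ge\rho$.

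**Dense case.** Let $U_i=X$ for $i\in B$. Let $\mu$ be uniform on the support of $P$, and put $\widetilde Q=\min(Q,\mu/\eta)$. We have $\mathbb E_\mu(P/\mu)^2=(1+\gamma^2)^k\le e$. Since $(t-1/\eta)_+\le\eta t^2/4$, it follows that $\|P-\min(P,\mu/\eta)\|_1\le\eta$. Hence $\|\widetilde Q-P\|_1\le3\eta$, and Claim 5.1 gives $\sum_w\widetilde Q(w)F_U(w)\ge3\eta$.

On input $x$, the predictor $g_j$ draws a string $w$ from $\mu$ conditioned on $x_j=x$, and returns
$$\eta\,\frac{\widetilde Q(w)}{\mu(w)}\,(-1)^{y_j}\phi(V_j)\in[-1,1].$$
Its correlation with $z_j$ is $\eta\sum_w\widetilde Q(w)\,v_j\phi(V_j)$. These correlations sum to at least $3\eta^2\sqrt k$, so one of them is at least $\rho$. ∎

### 5.3 Simulating the Queries

The reduction cannot answer a prompt that ends inside the block with the unknown secret, so it guesses the label. It compensates by running the learner many times *on the same LPN samples*. This costs time but no further samples.

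**Lemma 5.3.** *Let $\ell\ge1$. Suppose that a learner $\eta$-steals every instance from Section 5.1 in time $\mathcal T$. Suppose it makes at most $q$ queries, of which at most $\ell k^2/(20000\eta^2)$ have a nonempty prompt. Then LPN with $x$ uniform in $X$ can be distinguished from uniform labels with advantage at least $0.8$, using*
$$O\big(kq+k(\ell+\log k)/\eta^4\big)$$
*samples. The running time is $e^\ell$ times a polynomial in $\mathcal T$, $T$, $\ell$, $1/\eta$ and, in the sparse case only, $|X|$.*

*Proof.* Say that a query is *aimed at* block $j$ if its prompt contains some, but not all, of that block. Let $B$ be the set of blocks at which at most $\ell/\gamma^2$ queries are aimed. At most $k\ell/(2\gamma^2)$ prompts are nonempty, so $|B|\ge k/2$.

We describe the distinguisher and first analyze it on LPN samples with an arbitrary fixed secret $z$.

**Setups.** A *setup* consists of a uniform index $j\in[k]$, uniform secrets $z_i$ for $i\ne j$, a uniform mask $z'\in\mathbb F_2^N$, and a batch of $q$ new samples. We add $\langle z',x\rangle$ to each label in the batch. We then replace each label by a uniform bit with probability $1-2\gamma$. The batch now consists of independent copies of block $j$ for the secret $z_j=z+z'$.

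**Runs.** Given a setup, a *run* executes the learner with new coins and answers its queries as follows.

- Prompts of probability zero are recognized without using any secret.
- Blocks other than $j$ are generated, or completed, from their known secrets.
- If the response contains all of block $j$, we use the next sample of the batch.
- If the query is aimed at $j$, we complete $x_j$ from its conditional distribution and return a *uniform* label.

The run aborts if the learner tries to aim more than $\ell/\gamma^2$ queries at $j$, or exceeds its time or query bound. Otherwise $j\in B$, and the run uses Lemma 5.2 to output $g_j$. It *succeeds* if $\mathrm{cor}(g_j,z_j)\ge\rho$.

For the analysis, define an *ideal run* in the same way, except that queries aimed at $j$ get labels with the correct bias $\gamma$. Averaged over the setup, an ideal run has the following description. We execute the learner on $P$ with uniform secrets, choose $j$ independently, and abort if $j\notin B$. By Lemma 5.2, it succeeds with probability at least $\frac23\cdot\frac34\cdot\frac1k=\frac1{2k}$. Call a setup *good* if, conditioned on it, an ideal run succeeds with probability at least $1/(4k)$. Then a setup is good with probability at least $1/(4k)$.

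Fix a good setup. The likelihood ratio of an ideal run with respect to an actual run is
$$\Lambda=\prod\big(1+\gamma(-1)^{y+\langle z_j,x\rangle}\big),$$
where the product is over the completed blocks $(x,y)$ of the queries aimed at $j$. In an actual run, each sign is uniform given the past, and there are at most $\ell/\gamma^2$ factors. So $\mathbb E\Lambda^2\le(1+\gamma^2)^{\ell/\gamma^2}\le e^\ell$. By Cauchy–Schwarz, an actual run succeeds with probability at least $e^{-\ell}/(16k^2)$.

**The test.** Draw $20k$ independent setups, and perform $\lceil100k^2e^\ell\rceil$ runs for each. With probability at least $1-e^{-5}-e^{-6}$, some run succeeds. Turn the output of each run into a candidate $g(x)=g_j(x)(-1)^{\langle z',x\rangle}$. A successful run gives $\mathrm{cor}(g,z)\ge\rho$, and so $\mathbb E[g(x)(-1)^y]\ge\rho/2$ on a new LPN sample. If the labels are uniform instead, this expectation is zero for every candidate.

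By Hoeffding's inequality and a union bound, $O((\ell+\log k)/\rho^2)$ new samples estimate all of these expectations with error less than $\rho/4$, with probability at least $0.99$. We accept if some estimate exceeds $\rho/4$. ∎

*Proof of Theorem 1.2.* Suppose that such a learner exists. Decreasing $\epsilon$ if necessary, assume that $a'=a+\epsilon/4<1$. Given a large $N$, set $T=\lceil N^{1/a'}\rceil$ and $\ell=T^a$. Then $k\ge T^{1-a'}/4$, so
$$\frac{\ell k^2}{20000\eta^2}\ge\frac{T^{2-a-\epsilon/2}}{320000\,\eta^2}\ge\frac{T^{2-a-\epsilon}}{\eta^2}.$$
Free samples are queries with an empty prompt, so Lemma 5.3 applies. Its distinguisher uses at most $N^{c'}$ samples, where $c'$ depends on $a$, $\epsilon$ and $c$, but **not on $d$**. For each fixed $d$, it runs in polynomial time if $a=0$. If $a>0$, it runs in time $2^{O(T^a)}\le2^{N^\beta}$, for any fixed $\beta\in(a/a',1)$.

In the dense case this contradicts the assumption. In the sparse case, take the $d$ that Assumption 2.2 provides for $c'+1$ (and $\beta$), and let $N$ range over the multiples of $d$. A uniform vector of weight $d$ lies in $X$ with probability at least $d!/d^d$, and is then uniform in $X$. So $N^{c'+1}$ samples of $d$-sparse LPN contain enough samples for the distinguisher with probability $1-o(1)$. This is again a contradiction. ∎

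## 6 Learning Algorithm

Throughout this section, $S$ and $|\mathcal O|$ are constants. Let $n=2^I\ge100S|\mathcal O|T/\eta^2$ be a parameter to be chosen later, and put $M=n^5$ and $\delta=M^{-4}$. We cut the sequence at the times $t_j=\min(jL,T)$, for $0\le j\le J=\lceil T/L\rceil$.

Call a probability vector a *grid vector* if its entries are multiples of $\delta$. Call the matrices of an HMM *rounded* if their entries are positive multiples of $1/M$.

### 6.1 Building the Lists

**Queries.** For each cut $j<J$ and each *scale* $i\in\{0,\dots,I\}$, we draw $2^i$ independent histories of length $t_j$ from $P$. These are the *anchors* of scale $i$. We query each of them $m_i=n/2^i$ times. Small scales measure common histories accurately, and large scales find rare ones. In total we make at most $Jn(I+3)$ queries.

**Labels.** A *label* at cut $j$ consists of a scale $i$, anchors $h_1,\dots,h_r$ of that scale with $r\le S$, and coefficients $\alpha\in[-1,1]^r$ that are multiples of $\delta$ and sum to $1$. There is also one *default* label. There are $\mathrm{poly}(n)$ labels at each cut. For each label $\iota$ we will construct a distribution $Q_\iota$ on $\mathcal O^{T-t_j}$. At cut $J$ there is only the default label, and its distribution is concentrated on the empty string.

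**Candidates.** A *candidate* at cut $j$ is a distribution of the form
$$C(wf)=\pi(w)\,Q_{\varphi(w)}(f),\qquad |w|=t_{j+1}-t_j .$$
Here $\pi$ is specified by an $S$-state HMM with rounded matrices and a grid vector as its initial distribution. The map $\varphi$ sends each block $w$ to a label at cut $j+1$. If $L=1$, we allow all such maps. If $L>1$, there are too many, and we allow only those given by tables.

**Tables.** Let $K=(5I+1)^S$. A *table* at a given cut is a list of at most $(I+1)K$ entries. Each entry consists of a scale, at most $S$ anchors $h_1,\dots,h_r$ of that scale, and grid vectors $\hat b_1,\dots,\hat b_r$, which serve as guesses for their beliefs. To *look up* a vector $g$, we search for an entry and coefficients $\alpha$, as in a label, such that
$$\Big\|\sum_k\alpha_k\hat b_k-g\Big\|_\infty\le4M^{-3}\qquad\text{and}\qquad\hat b_k\le3g\ \text{ for all }k. \tag{3}$$
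We return the corresponding label of smallest scale, breaking ties in a fixed way. If there is none, we return the default label.

For $L>1$, a candidate is specified by $\pi$ and a table at cut $j+1$. The label $\varphi(w)$ is obtained by looking up the belief of the HMM $\pi$ after $w$.

Let $\mathcal C_j$ be the family of all candidates at cut $j$, and let $D=\max_j\ln|\mathcal C_j|$. There are $n^{O(L)}$ choices of $\pi$ and $n^{O(IK)}$ tables. So
$$D=O(L\log^{S+2}n),\qquad\text{and }D=O(\log n)\text{ if }L=1. \tag{4}$$

> **Algorithm 2: Full Learning Algorithm**
>
> 1. Make the queries described above.
> 2. For $j=J-1,\dots,0$, and for each label $\iota$ at cut $j$:
>    - If $\iota$ is the default label, let $Q_\iota$ be the uniform mixture of $\mathcal C_j$.
>    - Otherwise, let $Q_\iota$ be the output of Algorithm 1 on $\mathcal C_j$, the responses to the anchors of $\iota$, the coefficients of $\iota$, and $\kappa=4$.
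> 3. Output $Q_{\iota_0}$, where $\iota_0$ is the label at cut $0$ with scale $0$, its single (empty) anchor, and coefficient $1$.

For a given string, we can evaluate all the distributions $Q_\iota$ and all the candidates on its suffixes by one pass from right to left. So the algorithm runs in time $\mathrm{poly}(n,e^D)$. To sample from $Q_\iota$, we pick a candidate according to the mixture weights, draw $w$ from $\pi$, and continue from the label $\varphi(w)$. When $L=1$, the output is itself an HMM, whose states are the labels.

### 6.2 Analysis for HMMs

For now, assume that $P$ has rounded matrices and that its initial probabilities are at least $1/M$. Then every entry of every belief is at least $1/M$. Put two beliefs in the same *cell* if they have the same value of $\lfloor\log_2(Mb_s)\rfloor$ for every $s$. There are at most $K$ cells, and beliefs $b,b'$ in the same cell satisfy $b'\le2b$.

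For each history $h$, let $\hat b(h)$ be a grid vector within $\delta$ of $b(h)$, as in Fact 4.1. The *true table* at a cut has one entry for each scale and each cell containing an anchor of that scale. The entry lists anchors whose beliefs form the spanner of all such anchors' beliefs, together with the vectors $\hat b(h_k)$. The algorithm does not know the true table, but it is among the tables that are enumerated.

Say that $h$ is *covered at scale $i$* if $b(h)$ is a combination, with coefficients in $[-1,1]$, of the beliefs in the entry for scale $i$ and the cell of $b(h)$.

**Claim 6.1.** *Suppose that $\|g-b(h)\|_\infty\le3M^{-3}$, and look up $g$ in the true table.*

1. *If $h$ is covered at scale $i$, the result is a label of scale at most $i$.*
2. *If the result is a label with anchors $h_k$ and coefficients $\alpha_k$, then $P'=\sum_k\alpha_kP_{h_k}$ satisfies $P_{h_k}\le4P'$ for all $k$, and $P'\ge(1-1/M)P_h$.*

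*Proof.* For the first part, write $b(h)=\sum_k\alpha^*_kb(h_k)$. The coefficients sum to $1$, because beliefs do. Round them to $\alpha$ by Fact 4.1. Then $\sum_k\alpha_k\hat b(h_k)$ is within $2S\delta\le M^{-3}$ of $b(h)$, and so within $4M^{-3}$ of $g$. Also,
$$\hat b(h_k)\le2b(h)+\delta\le2g+7M^{-3}\le3g,$$
because $g\ge1/(2M)$. Thus (3) holds.

For the second part, let $b'=\sum_k\alpha_kb(h_k)$. By (3), $\|b'-g\|_\infty\le5M^{-3}$, so $\|b'-b(h)\|_\infty\le8M^{-3}$. Since $b(h)\ge1/M$, this gives $b'\ge(1-1/M)b(h)$. Moreover,
$$b(h_k)\le3g+\delta\le3b'+16M^{-3}\le4b'.$$
By (1), these inequalities pass from beliefs to distributions. ∎

**Lemma 6.2.** *The output of Algorithm 2 satisfies $\mathbb E\,\mathrm{KL}(P\|Q_{\iota_0})=O(JKID/n)$.*

*Proof.* We first assign a label $\iota(h)$ to every history that ends at a cut. The empty history gets $\iota_0$. If $h$ ends at cut $j$ and $w$ is the next block, let $g$ be the belief obtained by starting from $\hat b(h)$ and observing $w$ under the true matrices. Let $\iota(hw)$ be the result of looking up $g$ in the true table at cut $j+1$.

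The vector $\hat b(h)$ is within a factor $1\pm M^{-3}$ of $b(h)$ in each entry. Multiplying by nonnegative matrices preserves this. After normalizing, we get $\|g-b(hw)\|_\infty\le3M^{-3}$, so Claim 6.1 applies. Note that the assignment depends on $P$ and the anchors, but not on the responses to the anchors.

Let $E_j=\mathbb E\,\mathrm{KL}(P_h\|Q_{\iota(h)})$, where $h$ is an independent history of length $t_j$ drawn from $P$. Then $E_J=0$, and we want to bound $E_0$.

**A good candidate exists.** Fix $h$ at a cut $j<J$. Let $\pi$ be the distribution of the next block under the true matrices, started from $\hat b(h)$. Then $C_h(wf)=\pi(w)Q_{\iota(hw)}(f)$ belongs to $\mathcal C_j$, and $\pi(w)\ge(1-M^{-3})P_h(w)$. By the chain rule,
$$\mathrm{KL}(P_h\|C_h)\le2M^{-3}+\mathbb E_{w\sim P_h}\,\mathrm{KL}(P_{hw}\|Q_{\iota(hw)}). \tag{5}$$

**Aggregation nearly matches it.** Let $i(h)$ be the smallest scale at which $h$ is covered, or $I$ if there is none. Condition on $h$, all anchors, and all distributions built at later cuts. The responses at cut $j$ are still independent samples from the anchors' distributions. If $\iota(h)$ is not the default label, then Claim 6.1 and Lemma 4.3, with $A\le S$, give
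$$\mathbb E\,\mathrm{KL}(P_h\|Q_{\iota(h)})\le\mathrm{KL}(P_h\|C_h)+\frac{192S^2D\,2^{i(h)}}{n}+\frac3M . \tag{6}$$
For $\iota_0$, the hypotheses of Lemma 4.3 hold trivially. If $\iota(h)$ is the default label, then $i(h)=I$ and $Q_{\iota(h)}\ge e^{-D}C_h$, so (6) holds again.

**Averaging.** For $i\ge1$, Claim 4.2 at scale $i-1$ gives $\Pr[i(h)\ge i]\le KS/2^{i-1}$. Hence $\mathbb E\,2^{i(h)}\le1+2KSI$. Taking expectations in (5) and (6) gives
$$E_j\le E_{j+1}+O(KID/n).$$
Summing over $j$ proves the lemma. ∎

*Proof of Theorem 1.3.* Let $P$ be any HMM with $S$ states. Apply Fact 4.1 to its initial distribution and to each vector $(A_{t,o}(s,s'))_{o,s'}$. This gives an HMM $\widetilde P$ of the kind analyzed above, with
$$d_{\rm TV}(P,\widetilde P)\le(T+1)S|\mathcal O|/M\le n^{-4}.$$
For a history $h$ of any fixed length drawn from $P$, we have $\mathbb E\,d_{\rm TV}(P_h,\widetilde P_h)\le2n^{-4}$. Every prompt of the algorithm is such a history, and there are at most $n^3/100$ queries. So the data under $P$ and under $\widetilde P$ can be coupled to agree with probability at least $9/10$.

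By Lemma 6.2 and (4), on $\widetilde P$ the expected KL divergence of the output is $O(T\log^{2S+3}(n)/n)$. For a suitable
$$n=\Theta\big(T\eta^{-2}\log^{2S+3}(T/\eta)\big),$$
this is at most $\eta^2/20$. By Markov's and Pinsker's inequalities, the output is then within $\eta/2$ of $\widetilde P$ with probability at least $9/10$. So on $P$, the output is within $\eta$ of $P$ with probability at least $4/5$. The number of queries is at most $Jn(I+3)$ and the running time is $\mathrm{poly}(n,e^D)$, which give the stated bounds. ∎

### 6.3 General Low-Rank Distributions

Without hidden states, we no longer have a small collection of cells. We instead obtain the domination needed in Lemma 4.3 by mixing a little of each anchor into the target. This slows the rate from $1/n$ to $1/\sqrt n$.

*Proof of Theorem 1.4.* Run Algorithm 2 with $L=1$. At scale $i$, put $\lambda_i=1/(2\sqrt{m_i})$ and use $\kappa=2S/\lambda_i$ in place of $4$.

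Apply Claim 4.2 to the vectors $P_h$, with a single cell. Let $i=i(h)$ be the smallest scale at which
$$P_h=\sum_{k=1}^r\alpha_k^*P_{h_k}$$
for some $r\le S$ anchors and some $\alpha^*\in[-1,1]^r$. If there is no such scale, put $i(h)=I$ and let $\iota(h)$ be the default label. Otherwise, round the vector $\big((1-\lambda_i)\alpha^*_k+\lambda_i/r\big)_k$ by Fact 4.1. Let $\iota(h)$ be the label with these anchors and the resulting coefficients $\alpha$. Since $\delta\le\lambda_i/(2S)$,
$$\sum_k\alpha_kP_{h_k}\ge(1-\lambda_i)P_h+\frac{\lambda_i}{2S}\sum_kP_{h_k}.$$
So the hypotheses of Lemma 4.3 hold. In expectation, $Q_{\iota(h)}$ is therefore worse than the best candidate by at most $O(D\,2^{i(h)/2}/\sqrt n)$. The same bound holds for the default label. Since $\Pr[i(h)\ge i]\le S/2^{i-1}$, we have $\mathbb E\,2^{i(h)/2}=O(1)$.

It remains to exhibit a good candidate. Apply Fact 4.1 to the vector $(P_h(o)/S)_{o,s'}$, and use the result for every state. This gives an allowed $\pi$ with $\pi(o)\ge(1-S|\mathcal O|/M)P_h(o)$. All maps $\varphi$ are allowed when $L=1$, so we may take $\varphi(o)=\iota(ho)$ whenever $P_h(o)>0$. Thus (5) holds with $O(1/M)$ in place of $2M^{-3}$.

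As in Lemma 6.2, we conclude that $E_j\le E_{j+1}+O(\log(n)/\sqrt n)$. For a suitable $n=\Theta(T^2\eta^{-4}\log^2(T/\eta))$, this gives $E_0\le\eta^2/20$. Markov's and Pinsker's inequalities finish the proof, with at most $Tn(I+3)$ queries and running time $\mathrm{poly}(n)$. ∎
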